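# Each possible next token costs a softmax head two parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

How many next-token distributions can the output layer of a language model hold? Take embedding dimension $h$, vocabulary size $d$, and targets supported on $k=\rho d$ random tokens. Zucchet, Lee and Linderman showed that the capacity is $h/(\rho(1-\rho))$ up to logarithmic factors. We remove these factors and find the constant for the best possible embeddings. As $d\to\infty$ with $h\gg\log d$, and for every $k$, no embeddings chosen independently of the targets store more than $(1+o(1))\,h/(2\rho(1-\rho))$ contexts. Random points on a trigonometric curve attain this value. When $k=o(d)$, the same threshold holds for accuracy in KL divergence, and we determine the optimal loss beyond it, allowing contexts of unequal ambiguity and frequency. We also find the sharp embedding dimension for polynomially many random contexts when the embeddings are trained.

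## 1 Introduction

The last layer of a language model can be viewed as an associative memory that maps contexts to tokens [2, 3]. Zucchet, Lee and Linderman [1] asked what happens when each context has $k$ valid continuations. With $\rho=k/d$ and embeddings uniform on the sphere, they proved, at fixed confidence and for $h\gtrsim\log^2(hd)$, that

$$
\frac{h}{\rho(1-\rho)\log(hd)}\ \lesssim\ \text{capacity}\ \lesssim\ \frac{hd\,\log(hd)}{\log\binom dk}. \tag{1}
$$

Their proof of the upper bound applies to arbitrary embeddings. The two sides differ by a factor of order at least $\log(hd)$.

Sharp constants have recently been obtained for a bilinear memory with Gaussian embeddings and one correct answer per context [4, 5, 6]. Those thresholds contain a logarithm, as does Gardner's capacity for sparse labels [7]. They concern particular embedding distributions, and leave open what a better backbone could achieve. We answer that question. For sparse supports the answer is:

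*With the best frozen embeddings, each possible next token costs exactly two parameters, to leading order.*

We prove three results.

- We determine the top-$k$ capacity, optimized over frozen embeddings, for every $1\le k\le d-1$ (Section 3.1, Theorem 1).
- For sparse supports, we determine the $\varepsilon$-capacity and the optimal loss of an overloaded head (Section 3.2, Theorem 6).
- We show that the embedding dimension $2k$, which [1] derives using all $\binom dk$ supports, is asymptotically forced by polynomially many random ones when $1\ll k\ll d$ (Section 3.3, Theorem 7).

## 2 Next-token storage with a frozen backbone

**Contexts and targets.** We use the model of [1]. Context $i\in[n]$ has an embedding $e_i\in\mathbb R^h$ and a target $p_i$ that is uniform on $S_i$. The supports $S_i$ are independent uniform $k$-subsets of $[d]$, with $1\le k\le d-1$. A head $W\in\mathbb R^{d\times h}$ produces logits $\ell_i=We_i$ and predictions $\hat p_i=\mathrm{softmax}(\ell_i)$.

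**Two notions of storage.** We say that $W$ *stores* the supports if $\ell_{ij}>\ell_{ij'}$ for all $i$, all $j\in S_i$ and all $j'\notin S_i$. The top-$k$ capacity is the threshold in $n$ for the existence of such a $W$. The $\varepsilon$-capacity instead requires $\mathrm{KL}(p_i\|\hat p_i)\le\varepsilon$ for all $i$.

**Frozen embeddings.** We call the embeddings *frozen* if they are independent of the supports. No other assumption is made on them. The spherical embeddings of [1] are one example, and the features of any fixed network are another.

The optimal choice lies on a curve. Let $r=\lfloor (h-1)/2\rfloor$ and

$$
\varphi_h(t)=\frac{1}{\sqrt{2r+1}}\bigl(1,\sqrt2\cos t,\sqrt2\sin t,\dots,\sqrt2\cos rt,\sqrt2\sin rt\bigr),
$$

with a zero appended when $h$ is even. *Trigonometric embeddings* are the unit vectors $e_i=\varphi_h(t_i)$, where the $t_i\in[0,2\pi)$ are distinct and independent of the supports. They may, for instance, be i.i.d. uniform.

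## 3 The exact cost of ambiguity

This section explains the results. Formal statements and proofs are in the appendices.

### 3.1 Model capacity: no frozen embeddings beat the trigonometric curve

Theorem 1 shows that, as $d\to\infty$ with $h/\log d\to\infty$, and uniformly in $k$,

$$
\boxed{\ \text{optimal top-}k\text{ capacity}=(1+o(1))\,\frac{h}{2\rho(1-\rho)}\ } \tag{2}
$$

**Storing by sign changes.** Place the contexts around a circle. Membership of a given token in $S_i$ switches about $2\rho(1-\rho)n$ times, and a trigonometric polynomial needs one coefficient per switch. This device is classical [10, 11], and Grivas et al. [12] use it to design multi-label output layers. The work lies in proving that nothing does better.

**Two tokens already remove the logarithm.** Let $N$ be the number of contexts whose support contains exactly one of tokens 1 and 2. Then $N\sim\mathrm{Bin}(n,2p)$ with $p=k(d-k)/(d(d-1))\ge\rho(1-\rho)$. On these contexts, the signs of $\ell_{i1}-\ell_{i2}$ must match $N$ fair coins. At most $\sum_{s\le h}\binom Ns$ sign patterns are available [8]. Storage therefore has probability at most $\mathbb P(\mathrm{Bin}(n,p)\le h)$. This bound holds for every $d$ and is within a factor two of (2).

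**The last factor of two.** Storage means that each context has a threshold separating its support from the other tokens. For large $k$ we treat the $n$ thresholds as extra parameters and count cells of a hyperplane arrangement. The count, Lemma 3, is a weighted form of known upper bound theorems. It combines ideas of McMullen [13], Clarkson and Shor [14] and Mulmuley [15], and Wagner [16] proved a closely related bound for vertices. We include a short proof of the form we need.

For bounded $k$ this argument fails, since $n$ is then comparable to $hd$. The main new step shows that the thresholds add no capacity to leading order, because a small set of anchor tokens nearly determines them. As a result, linear classifiers with $m$ classes produce at most $m^{(1/2+o(1))hm}$ labelings of $O(hm)$ points (Lemma 5). The exponent is half of what is suggested by the Natarajan dimension [17] or by the general bound for maxout arrangements [18].

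**Spherical embeddings.** The upper bound in (2) applies to the embeddings of [1]. For these, Wendel's theorem [9] says that the signs required by one token are realizable with probability $\mathbb P(\mathrm{Bin}(n-1,\frac12)\le h-1)$. A union bound over tokens gives capacity at least $(2-o(1))h$. So their capacity is $\Theta(h)$ when $\rho$ stays away from $0$ and $1$, and is $(2+o(1))h$ when $\rho\to\frac12$.

### 3.2 Loss beyond capacity: ambiguous contexts are dropped first

Now let context $i$ have its own support size $k_i$, with $\max_ik_i=o(d)$. Theorem 6 shows that the threshold for fitting all targets to any fixed accuracy $\varepsilon$ is

$$
\boxed{\ hd=(2+o(1))\sum_i k_i\ } \tag{3}
$$

For equal sizes, the optimal $\varepsilon$-capacity is thus $(1+o(1))hd/(2k)$, whatever the value of $\varepsilon$.

Beyond the threshold, suppose that context $i$ has frequency $\pi_i$. It is asymptotically optimal to fit contexts in decreasing order of $\pi_i\log(d/k_i)/k_i$ until the parameters run out, and to predict uniformly on the rest. For equal sizes and frequencies, with $2nk/(hd)\to\alpha\in(0,\infty)$, the optimal average KL divergence is

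$$
\bigl((1-1/\alpha)_++o(1)\bigr)\log(d/k).
$$

The closest result is that of Lee, Iman and Ahn [6]. They prove an inverse-load law for top-1 recall in the Gaussian bilinear memory, and show that writing the most frequent facts is optimal there. Our converse covers all frozen embeddings and concerns the loss itself.

### 3.3 Embedding dimension: polynomially many contexts force the bottleneck

If both the head and the embeddings may depend on the supports, representing all $\binom dk$ targets requires $h\ge2k$ when $d\ge 2k+2$ [1, Thm. 7]. Bangachev et al. [19] study the same family with a margin. For a random family, sign-pattern counting in the style of [11] loses constant factors.

Let $k\to\infty$ with $k\le d/2$, $n\gg dk\log(d/k)$ and $\log n=o(k)$. Theorem 7 shows that the least dimension in which $n$ random supports can be stored is

$$
\boxed{\ h=(1+o(1))\,2k(1-\rho)\ } \tag{4}
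$$

Equations (2) and (4) read $h\approx2\rho(1-\rho)n$ and $h\approx2\rho(1-\rho)d$. They count sign changes along the columns and the rows of the same support matrix.

## 4 Discussion

**What the results say about the head.** The dependence on $1/k$ holds for every frozen backbone, and a logarithmic loss is avoidable. The optimal construction may have very small margins, and we make no claim about how fast training would find it.

**What remains open here.** Our matching lower bounds use trigonometric embeddings. We do not determine the capacity of spherical embeddings away from $\rho=\frac12$, and the results of [4, 7] suggest that it is smaller by a logarithm as $\rho\to0$. For bounded $d$ we have the top-$k$ capacity only within a factor two. We also do not determine the $\varepsilon$-capacity for dense supports.

# Appendix

## Notation

| Symbol | Meaning |
|---|---|
| $T(g)$ | sign vectors in $\{+,-\}^N$ taken by $g=(g_1,\dots,g_N)$ at points where no $g_a$ vanishes |
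| $\lvert\sigma\rvert$ | number of plus signs in $\sigma$ |
| $K=\sum_ik_i$ | total support size |
| $C$ | a universal constant, which may change between occurrences |

Logarithms are natural. The sign vector of a support is $+$ on the support and $-$ elsewhere. We always condition on frozen embeddings and treat them as deterministic.

## A Results on top-$k$ capacity

### A.1 Formal statement and proof

**Theorem 1 (Sharp top-$k$ capacity).** *Let $\eta\in(0,1)$ and $1\le k\le d-1$.*

*(a) If $h\ge(1+\eta)\,2\rho(1-\rho)n$ and the embeddings are trigonometric, some $W$ stores the supports with probability at least $1-d\,e^{-\eta^2h/36}$.*

*(b) There is $d_0$, depending only on $\eta$, with the following property. If $d\ge d_0$ and $h\le(1-\eta)\,2\rho(1-\rho)n$, then for any frozen embeddings, the probability that some $W$ stores the supports is at most $e^{-\eta^2n/2}$.*

The proof uses three auxiliary results, proved in the following subsections.

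**Lemma 2 (Sign changes).** *Let $\sigma_1,\dots,\sigma_N$ be independent signs, each $+$ with probability $\rho$, and let $t_1,\dots,t_N$ be distinct angles. Suppose $h\ge(1+\eta)2\rho(1-\rho)N$ with $\eta\in(0,1)$. With probability at least $1-e^{-\eta^2h/36}$, some $w$ satisfies $\operatorname{sign}(w^\top\varphi_h(t_a))=\sigma_a$ for all $a$.*

**Lemma 3 (Weighted cell count).** *Let $g_1,\dots,g_N$ be affine functions on $\mathbb R^D$. If $0<x\le y<1$ and $x+y\ge1$, then*

$$
\sum_{\sigma\in T(g)}x^{|\sigma|}y^{N-|\sigma|}\le2(D+1)\lambda^D,\qquad \lambda=\sqrt{\frac{xy}{(1-x)(1-y)}}. \tag{5}
$$

*In particular, let $\sigma$ have independent entries, each $+$ with probability $\rho\in(0,\frac12]$. If $D\le(1-\eta)2\rho(1-\rho)N$ with $\eta\in(0,1)$, then*

$$
\mathbb P(\sigma\in T(g))\le2(D+1)\,e^{-\eta^2\rho(1-\rho)N/5}. \tag{6}
$$

A pair $(i,j)$ with $j\in S_i$ is *$\delta$-recalled* by $W$ if at most $\delta d$ tokens $j'$, including $j$, satisfy $\ell_{ij'}\ge\ell_{ij}$. Let $R_\delta$ be the maximum over $W$ of the number of such pairs.

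**Proposition 4 (Recall bound).** *Let $\delta\le1/256$, and let the $S_i$ be independent uniform subsets of fixed sizes $1\le k_i\le\delta d$. For any frozen embeddings and any $t>0$,*

$$
\mathbb ER_\delta\le\frac{hd}2+C(hd+K)\frac{\log\log(1/\delta)}{\log(1/\delta)},\qquad
\mathbb P(R_\delta\ge\mathbb ER_\delta+t)\le\exp\Bigl(-\frac{2t^2}{\sum_ik_i^2}\Bigr).
$$

*Proof of Theorem 1.* For (a), fix a token $j$. The events $j\in S_i$ are independent over $i$ and have probability $\rho$. Lemma 2 gives a row of $W$ whose logit is positive when $j\in S_i$ and negative otherwise. A union bound over tokens concludes.

For (b), we may assume $k\le d/2$, by complementing the supports and negating $W$. Choose $k_0\ge\max(25,2/\eta)$, depending only on $\eta$, such that

$$
42\,k^{3/2}e^{-\eta^2k/40}\le e^{-\eta^2k/50}\qquad\text{for all }k\ge k_0. \tag{7}
$$

**Step 1: Compare with independent signs.** A $\mathrm{Bin}(d,\rho)$ variable has mean $k$, mode $k$ and variance at most $k$. By Chebyshev's inequality, it puts mass at least $3/4$ on a set of at most $5\sqrt k$ integers. Hence

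$$
\mathbb P(\mathrm{Bin}(d,\rho)=k)\ge\frac1{7\sqrt k}. \tag{8}
$$

The sign vector of a uniform support has the law of $d$ independent signs conditioned on this event. Passing to independent signs therefore costs a factor at most $7\sqrt k$ per context.

**Step 2: Large supports.** Let $k\ge k_0$. Consider the $N=nd$ linear functions

$$
g_{ij}(W,\theta)=(We_i)_j-\theta_i
$$

on a space of dimension $D=hd+n$. If some $W$ stores the supports, their concatenated sign vector belongs to $T(g)$. Since $\eta k(1-\rho)\ge1$,

$$
D\le(1-\eta)2k(1-\rho)n+n\le(1-\eta/2)\,2\rho(1-\rho)N.
$$

Apply (6) with $\eta/2$, and note that $2(D+1)\le6kn\le(6k)^n$. By (7) and (8), the storage probability is at most

$$
(7\sqrt k)^n(6k)^ne^{-\eta^2kn/40}\le e^{-\eta^2kn/50}\le e^{-\eta^2n/2}.
$$

**Step 3: Small supports.** Let $k<k_0$, so that $\rho\le k_0/d_0$. Storage implies $R_\rho=nk$. The hypothesis gives $hd/2\le(1-\eta)nk$. For $d_0$ large enough in terms of $\eta$, Proposition 4 with $\delta=\rho$ gives $\mathbb ER_\rho\le(1-\eta/2)nk$. Its tail bound with $t=\eta nk/2$ gives $\mathbb P(R_\rho=nk)\le e^{-\eta^2n/2}$. ∎

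### A.2 Trigonometric construction

*Proof of Lemma 2.* The case $N=1$ is trivial. Otherwise, order the angles cyclically, and let $X$ count the places where $+$ is followed by $-$. There are $2X$ sign changes. Choose an angle $u_s$ in each of the corresponding gaps. For a suitable overall sign, the function

$$
f(t)=\pm\prod_{s=1}^{2X}\sin\frac{t-u_s}2
$$

has sign $\sigma_a$ at every $t_a$. Pairing the factors shows that $f$ is a trigonometric polynomial of degree at most $X$. If $X<h/2$, it is of the form $w^\top\varphi_h(t)$.

We have $\mathbb EX=N\rho(1-\rho)\le\mu:=h/(2(1+\eta))$. Splitting the edges of the cycle into three matchings writes $X$ as a sum of three variables, each a sum of independent indicators. Hölder's inequality gives $\mathbb Ee^{sX}\le\exp(\mu(e^{3s}-1)/3)$ for $s\ge0$. With $s=\frac13\log(1+\eta)$,

$$
\mathbb P(X\ge h/2)\le e^{-\frac\mu3[(1+\eta)\log(1+\eta)-\eta]}\le e^{-\mu\eta^2/9}\le e^{-\eta^2h/36}. \qquad∎
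$$

### A.3 Counting cells with biased weights

*Proof of Lemma 3.* The condition $x+y\ge1$ gives $\lambda\ge1$. We prove (5) by induction on $D$. For $D=0$ the sum is at most $1$.

**Step 1: Assign cells to vertices.** A small enough perturbation of $g$ preserves every element of $T(g)$. We may therefore assume that any $D$ or fewer gradients are linearly independent, and that no $D+1$ of the functions vanish at a common point. Choose $c\in\mathbb R^D$ outside the span of every set of fewer than $D$ gradients.

Consider first the open cells on which $c^\top z$ is unbounded below. By convexity, they all meet the hyperplane $c^\top z=-M$ when $M$ is large. By induction, their total weight is at most $2D\lambda^{D-1}$. It remains to bound the weight of the other cells by $2\lambda^D$.

Call $v$ a vertex if the set $B_v=\{a:g_a(v)=0\}$ has $D$ elements. At a vertex, write

$$
c=\sum_{a\in B_v}\mu_a\nabla g_a.
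$$

All $\mu_a$ are nonzero, by the choice of $c$. Let $\iota_v$ be the number of positive $\mu_a$, and set

$$
\nu_v=\min(\iota_v,D-\iota_v),\qquad \Omega_v=x^{\#\{a:\,g_a(v)>0\}}\,y^{\#\{a:\,g_a(v)<0\}}.
$$

If $c^\top z$ is bounded below on the cell of $\sigma$, it attains a minimum on the closure. By linear programming optimality, $c$ is a nonnegative combination of the vectors $\sigma_a\nabla g_a$ active at a minimizer. By the choice of $c$, that minimizer is a vertex $v$. Moreover, $\sigma_a=\operatorname{sign}\mu_a$ on $B_v$ and $\sigma_a=\operatorname{sign}g_a(v)$ elsewhere. So $v$ determines $\sigma$. Since $x\le y$, the weight of $\sigma$ satisfies

$$
\Omega_v\,x^{\iota_v}y^{D-\iota_v}\le\Omega_v\,x^{\nu_v}y^{D-\nu_v}. \tag{9}
$$

**Step 2: Sample a linear program.** Impose each constraint $g_a\le0$ with probability $1-x$, and each constraint $g_a\ge0$ with probability $1-y$, all independently. Let $F_v$ be the event that $v$ is feasible and that $\mu_ag_a\ge0$ is imposed for every $a\in B_v$. Then

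$$
\mathbb P(F_v)=\Omega_v(1-y)^{\iota_v}(1-x)^{D-\iota_v}.
$$

We have $c^\top(z-v)=\sum_{a\in B_v}\mu_ag_a(z)$. So on $F_v$, the vertex $v$ is the unique feasible minimizer of $c^\top z$. The events $F_v$ are therefore disjoint, and their probabilities sum to at most $1$. Replacing $c$ by $-c$ exchanges $\iota_v$ and $D-\iota_v$. Adding the two inequalities gives

$$
\sum_v\Omega_v(1-y)^{\nu_v}(1-x)^{D-\nu_v}\le2. \tag{10}
$$

**Step 3: Compare the weights.** The inequality $(y-x)(x+y-1)\ge0$ is equivalent to $\frac x{1-y}\ge\frac y{1-x}$. As $\nu_v\le D/2$,

$$
\Bigl(\frac x{1-y}\Bigr)^{\nu_v}\Bigl(\frac y{1-x}\Bigr)^{D-\nu_v}\le\lambda^D.
$$

Together with (9) and (10), this bounds the weight of the remaining cells by $2\lambda^D$ and proves (5).

**Step 4: Deduce (6).** Put $u=\eta/2$ and $s=u\rho(1-\rho)$. Take $x=\rho(1+s)$ and $y=(1-\rho)(1+s)$. Then

$$
1-x=(1-\rho)(1-u\rho^2),\qquad 1-y=\rho\bigl(1-u(1-\rho)^2\bigr),
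$$

so (5) applies. Since $-\log(1-z)\le(1+u)z$ for $0\le z\le u\le\frac12$,

$$
2\log\lambda\le2s+u(1+u)\bigl(\rho^2+(1-\rho)^2\bigr)\le u(1+u).
$$

The left side of (5) equals $(1+s)^N\,\mathbb P(\sigma\in T(g))$, and $\log(1+s)\ge s(1-u/8)$. Hence

$$
\log\frac{\mathbb P(\sigma\in T(g))}{2(D+1)}\le sN\Bigl[(1-\eta)(1+u)-1+\frac u8\Bigr]\le-\frac7{32}\eta^2\rho(1-\rho)N.
$$

This implies (6). ∎

### A.4 Recall bound via anchor tokens

We restrict the head to a small random vocabulary, where it acts as an ordinary multiclass classifier. The following count then applies. Its proof comes after that of the proposition.

**Lemma 5 (Multiclass labelings).** *Let $m\ge16$, and let $e_1,\dots,e_N\in\mathbb R^h$ be nonzero. Let $Y$ be the set of $\tau\in[m]^N$ such that, for some $W\in\mathbb R^{m\times h}$, each $\tau_i$ is the unique maximizer of $j\mapsto(We_i)_j$. Then*

$$
|Y|\le m^{hm/2}(\log m)^{C(hm+N)}.
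$$

*Proof of Proposition 4.* Changing $S_i$ changes $R_\delta$ by at most $k_i$, so the tail bound is the bounded differences inequality [21]. For the expectation, discard contexts with $e_i=0$, which have no recalled pairs.

Set $m=\lfloor\delta^{-1/2}\rfloor$. Since $1/d\le\delta\le1/256$, we have $16\le m\le\sqrt d$. Draw a uniform $m$-subset $J\subseteq[d]$, independently of the supports. Let $I=\{i:|S_i\cap J|=1\}$, and label each $i\in I$ by the element of $S_i\cap J$. Let $Z$ be the maximum over $W$ of the number of $i\in I$ whose label has strictly the largest logit within $J$.

**Step 1: Recall survives the restriction.** Fix the supports and a $W$ attaining $R_\delta$. Let $(i,j)$ be a recalled pair. Call $j'\ne j$ a rival if $j'\in S_i$ or $\ell_{ij'}\ge\ell_{ij}$. There are at most $2\delta d-2\le2\delta(d-1)$ rivals. So $J$ contains $j$ and no rival with probability at least $\frac md(1-2\delta m)$.

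On that event, $i\in I$, its label is $j$, and $W$ classifies it correctly within $J$. For a given $i$, this can happen for at most one $j$. Averaging over the supports,

$$
\mathbb EZ\ge\frac md(1-2\sqrt\delta)\,\mathbb ER_\delta. \tag{11}
$$

**Step 2: Few random labels can be matched.** Condition on $J$ and $I$, and put $N=|I|$. The labels are independent and uniform on $J$. Since the embeddings are nonzero, a small perturbation of $W$ removes all ties and preserves strict inequalities. Thus $Z$ is at most the largest number of agreements between the labels and an element of the set $Y$ of Lemma 5.

For a fixed element of $Y$, the expectation of $m^{\text{agreements}}$ is $(2-1/m)^N$. Hence $\mathbb E[m^Z\mid J,I]\le2^N|Y|$. Jensen's inequality and Lemma 5 give

$$
\mathbb E[Z\mid J,I]\le\frac{hm}2+C(hm+N)\frac{\log\log m}{\log m}.
$$

**Step 3: Combine.** We have $\mathbb EN\le mK/d$. By (11),

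$$
\mathbb ER_\delta\le\frac1{1-2\sqrt\delta}\Bigl[\frac{hd}2+C(hd+K)\frac{\log\log m}{\log m}\Bigr].
$$

Substituting $m=\lfloor\delta^{-1/2}\rfloor$ and enlarging $C$ proves the claim. ∎

*Proof of Lemma 5.* Write $L=\log m\ge\mathrm e$ and $a=\lceil m/L\rceil\le2m/L$. Given $\tau\in Y$, choose a $W$ realizing it. Perturb $W$ so that the $m$ logits at each point are distinct.

**Step 1: Choose anchors.** For an $a$-subset $A\subseteq[m]$, define

$$
b_i=\arg\max_{j\in A}\ell_{ij},\qquad P_i=\{j\notin A:\ell_{ij}>\ell_{ib_i}\}.
$$

For uniform $A$, the expected number of classes ranked above all of $A$ is $(m-a)/(a+1)\le L$. So some $A$ satisfies $\sum_i|P_i|\le NL$. Also $\tau_i\in P_i\cup\{b_i\}$ for every $i$. It suffices to count the tuples $(A,b,P,\tau)$ obtained in this way. There are at most $2^m$ choices of $A$.

**Step 2: Count the winning anchors.** Given $A$, the vector $b$ is determined by the signs of $M=N\binom a2$ linear forms in the $D=ah$ anchor weights. The number of sign patterns is at most $\sum_{s\le D}\binom Ms\le(\mathrm e(1+M/D))^D$. Since $1+M/D\le m^2(1+N/(hm))$, its logarithm is at most

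$$
\frac{2hm}L\Bigl(1+2L+\frac N{hm}\Bigr)\le5hm+N.
$$

**Step 3: Count the classes above them.** Fix $A$ and $b$. The differences $\ell_{ij}-\ell_{ib_i}$, for $j\notin A$, are now fixed linear forms in $W\in\mathbb R^{hm}$. There are at most $Nm$ of them. Their sign vector determines $P$ and has at most $NL$ plus signs.

Apply (5) with $x=1-1/L$ and $y=1-1/m$. Each relevant sign vector has weight at least $x^{NL}y^{Nm}\ge e^{-4N}$, and $\lambda^2\le Lm$. The number of choices of $P$ is therefore at most

$$
2(hm+1)\,e^{4N}(Lm)^{hm/2}.
$$

**Step 4: Count the labels.** Given $(A,b,P)$, the AM–GM inequality bounds the number of choices of $\tau$ by $\prod_i(1+|P_i|)\le(1+L)^N$. Multiplying the four counts,

$$
|Y|\le2^m\,e^{5hm+N}\cdot2(hm+1)e^{4N}(Lm)^{hm/2}\cdot(1+L)^N\le m^{hm/2}L^{C(hm+N)}. \qquad∎
$$

## B Results on $\varepsilon$-capacity and the optimal loss

Let the supports be independent and uniform, with fixed sizes $k_i\ge1$. Put $\bar\rho=\max_ik_i/d$ and $\mathrm{KL}_i=\mathrm{KL}(p_i\|\hat p_i)$. For fixed frequencies $\pi_i\ge0$ summing to one, define

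$$
L_0=\sum_i\pi_i\log\frac d{k_i},\qquad
V(B)=\max\Bigl\{\sum_i\xi_i\,\pi_i\log\frac d{k_i}\ :\ \xi\in[0,1]^n,\ \sum_i\xi_ik_i\le B\Bigr\}.
$$

Here $L_0$ is the loss of the uniform prediction. The function $V$ is the value of a fractional knapsack problem. It is concave and nondecreasing, with $V(0)=0$ and $V\le L_0$.

**Theorem 6 (Sharp $\varepsilon$-capacity and optimal loss).** *Let $\eta\in(0,1)$.*

*(a) If $hd\ge2(1+\eta)K$ and the embeddings are trigonometric, then $\inf_W\max_i\mathrm{KL}_i=0$ with probability at least $1-d\,e^{-\eta^2h/12}$.*

*(b) Suppose $\bar\rho\to0$ and $hd\le2(1-\eta)K$, with $\eta$ fixed. For any frozen embeddings, with probability tending to one, every $W$ has $\max_i\mathrm{KL}_i\ge\frac\eta2\log(1/\bar\rho)$.*

*(c) Suppose $\bar\rho\to0$ and $K=O(hd)$. For any frozen embeddings,*

$$
\inf_W\sum_i\pi_i\mathrm{KL}_i\ \ge\ L_0-V(hd/2)-o_{\mathbb P}(L_0).
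$$

*If also $h/\log d\to\infty$, there are frozen unit-norm embeddings for which the infimum equals $L_0-V(hd/2)+o_{\mathbb P}(L_0)$.*

*Proof.*

**Step 1: Exact fitting.** The number $n_j$ of supports containing token $j$ is a sum of independent indicators, with mean $K/d\le h/(2(1+\eta))$. By Chernoff's bound and a union bound, all $n_j<h/2$ with the probability stated in (a). On that event, each function

$$
f_j(t)=-\prod_{i:\,j\in S_i}\bigl(1-\cos(t-t_i)\bigr)
$$

is of the form $w_j^\top\varphi_h(t)$. With these rows, the logits of context $i$ are zero on $S_i$ and negative elsewhere. Multiplying $W$ by $\beta\to\infty$ sends every $\mathrm{KL}_i$ to zero. This proves (a).

**Step 2: From recall to loss.** Take $\delta=1/\log(1/\bar\rho)$. Then $\bar\rho\le\delta\to0$ and $\log(1/\delta)=o(\log(1/\bar\rho))$. Moreover,

$$
\frac{(hd+K)^2}{\sum_ik_i^2}\ge\frac{4hdK}{\bar\rho dK}=\frac{4h}{\bar\rho}\to\infty.
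$$

Proposition 4 therefore gives

$$
R_\delta\le hd/2+o_{\mathbb P}(hd+K). \tag{12}
$$

Fix any $W$, and let $\xi_i$ be the fraction of $S_i$ that it $\delta$-recalls. Then $\sum_i\xi_ik_i\le R_\delta$. Write

$$
\mathrm{KL}_i=\frac1{k_i}\sum_{j\in S_i}\log\frac1{k_i\hat p_{ij}}.
$$

A token that is not recalled has $\hat p_{ij}<1/(\delta d)$. The recalled tokens have total probability at most one, so by Jensen's inequality they contribute at least $\xi_i\log\xi_i\ge-1$. Hence

$$
\mathrm{KL}_i\ge(1-\xi_i)\log\frac d{k_i}-\log\frac1\delta-1. \tag{13}
$$

**Step 3: Lower bounds.** Under the hypothesis of (b), (12) gives $R_\delta\le(1-\frac34\eta)K$ with probability tending to one. Every $W$ then has some $\xi_i\le1-\frac34\eta$, and (13) proves (b).

For (c), averaging (13) shows that every $W$ satisfies

$$
\sum_i\pi_i\mathrm{KL}_i\ge L_0-V(R_\delta)-\log(1/\delta)-1.
$$

Concavity gives $V((1+\gamma)B)\le V(B)+\gamma L_0$ for $\gamma\ge0$. By (12) and $K=O(hd)$, it follows that $V(R_\delta)\le V(hd/2)+o_{\mathbb P}(L_0)$. The last two terms are $o(L_0)$, because $L_0\ge\log(1/\bar\rho)$.

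**Step 4: Attainment.** Choose $\eta'\to0$ with $\eta'^2h/\log d\to\infty$, and let $B'=(h-1)d/(2(1+\eta'))$. Sort the contexts by decreasing $\pi_i\log(d/k_i)/k_i$. Select the longest initial segment whose total support size is at most $B'$.

Embed the selected contexts as $(\varphi_{h-1}(t_i),0)$ and the others as $(0,\dots,0,1)$. This choice does not depend on the supports. Set the last column of $W$ to zero. By (a), the selected contexts can be fitted arbitrarily well with probability tending to one. The others receive the uniform prediction.

The selected segment solves the knapsack problem for its own size. Either it contains all contexts, or its size exceeds $B'-\bar\rho d$. The loss it removes is thus at least $V(B'-\bar\rho d)$, which is $(1-o(1))V(hd/2)$ by concavity. ∎

## C Results on the embedding dimension

In this appendix, both $W$ and the embeddings may depend on the supports.

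**Theorem 7 (Sharp dimension for random supports).** *Let $\eta\in(0,1)$ and $k_0\le k\le d/2$, with $k_0$ as in (7).*

*(a) If $h\ge(1+\eta)2k(1-\rho)$, some head and embeddings store the supports with probability at least $1-7\sqrt k\,n\,e^{-\eta^2h/36}$.*

*(b) There is a universal constant $C_1$ with the following property. If $h\le(1-\eta)2k(1-\rho)$ and $n\ge C_1\eta^{-2}dk\log(d/k)$, the probability that some head and embeddings store the supports is at most $e^{-\eta^2nk/100}$.*

We use Warren's theorem [20]: $s\ge P$ real polynomials of degree at most $\Delta$ in $P$ variables take at most $(4\mathrm e\Delta s/P)^P$ sign patterns without zeros.

*Proof.* For (a), give $W$ the rows $\varphi_h(2\pi(j-1)/d)$. For each context, Lemma 2 with $N=d$ supplies an embedding whose logits have the sign vector of $S_i$. By (8), this fails with probability at most $7\sqrt k\,e^{-\eta^2h/36}$. A union bound over contexts concludes.

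For (b), put $D=h+1$. Since $\eta k(1-\rho)\ge1$,

$$
D\le(1-\eta/2)\,2k(1-\rho)\le\min(2k,d/2).
$$

**Step 1: Reduce to one arrangement.** For $M\in\mathbb R^{d\times D}$, let $T(M)$ be the set of sign vectors of its row functionals. If $W$ stores the supports, all their sign vectors lie in $T(M)$ for $M=[W,-\mathbf 1]$. This persists under small perturbations of $M$. So they all lie in $T(M)$ for some $M$ whose $D\times D$ minors are all nonzero.

**Step 2: Count the arrangements.** By Gordan's alternative, $\sigma\notin T(M)$ exactly when some nonzero $u$ satisfies $u^\top M=0$ and $\sigma_ju_j\ge0$ for all $j$. By Carathéodory's theorem, $u$ can be taken supported on $D+1$ rows. The dependence among those rows is unique up to scale, and its coefficients are signed minors by Cramer's rule. The signs of the minors therefore determine $T(M)$.

Apply Warren's theorem with $P=dD$ and $\Delta=D$, listing each minor $P$ times. Since $D\le2k\le d$, the number of possible sets $T(M)$ is at most

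$$
\Bigl(4\mathrm eD\binom dD\Bigr)^{dD}\le\exp\bigl(Cdk^2\log(d/k)\bigr).
$$

**Step 3: Union bound.** Fix one such set. By (6) with $\eta/2$, together with (7) and (8), it contains the sign vector of a uniform support with probability at most

$$
7\sqrt k\cdot2(D+1)\,e^{-\eta^2k/40}\le e^{-\eta^2k/50}.
$$

The supports are independent, so the storage probability is at most

$$
\exp\bigl(Cdk^2\log(d/k)-\eta^2nk/50\bigr).
$$

Taking $C_1=100\,C$ proves (b). ∎
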